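\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\P}{\mathbb{P}}
\begin{document}

\begin{center}
{\large\sc The critical physical dependence for kernel density estimation and deconvolution on random fields}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how fast the physical dependence coefficients $\delta_i$ of a nonlinear random field on $\Z^d$ must decay for the deconvolution kernel estimator to obey the same central limit theorem as for independent data. The regions of observation are arbitrary and the bandwidth condition is minimal. For $\delta_i=O(|i|^{-ad})$, the known sufficient condition is $a>7/2$. For noise of order $\beta$ and bounded marginal and pair densities, we show that the critical value of $a$ is $\max\{2-2\beta,(2+\beta)/(1+2\beta),1\}$. The case $\beta=0$ is the Parzen--Rosenblatt estimator. We also find the critical value without any assumption on pair densities, and the exponent of the minimax risk for every $a>1$. The proofs rest on two inequalities for sums of functions of independent variables, in which overlaps are counted only among the summands that turn out to be nonzero.

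{\em Short title:} Critical dependence for kernel deconvolution.
\end{abstract}

\section{Introduction and main results}

Let $(\varepsilon_j)_{j\in\Z^d}$ be i.i.d. random elements, let $F$ be a measurable real function, and consider the stationary field
\begin{equation}\label{field}
X_i=F(\varepsilon_{i-s};\,s\in\Z^d),\qquad i\in\Z^d.
\end{equation}
The density $f$ of $X_0$ is to be estimated from $Y_i=X_i+\theta_i$, $i\in\Lambda_n$. Here $\Lambda_n$ is a finite subset of $\Z^d$, and the errors $\theta_i$ are i.i.d. and independent of $\varepsilon$. Dependence is measured by the coefficients $\delta_i=\|X_i-X_i^*\|_2$ of Wu \cite{Wu}, where $X_i^*$ is computed with an independent copy of $\varepsilon_0$ in place of $\varepsilon_0$. We write $|i|=\max_k|i_k|$.

The deconvolution kernel estimator is due to Stefanski and Carroll \cite{SC}. Its asymptotic normality was proved by Fan \cite{FanN} for independent data, and by Masry \cite{Masry} and Li \cite{Li} under mixing conditions. For fields of the form (\ref{field}), El Ghini and El Machkouri \cite{EE} obtained it under the minimal bandwidth condition, assuming bounded conditional densities of $Y_i$ given $Y_j$ and
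\begin{equation}\label{old}
\sum_{i\neq0}|i|^{5d/2}\delta_i<\infty .
\end{equation}
El Machkouri \cite{EM} uses the same condition for the Parzen--Rosenblatt estimator, and Bardet et al. \cite{BDLR} give related results for weakly dependent time series. Less is needed for causal linear models with smooth innovations: see Wu and Mielniczuk \cite{WM}, Kulik \cite{Kulik} and, under a stronger bandwidth condition, Wang and Woodroofe \cite{WW}. Those proofs use smooth conditional densities, which a general field (\ref{field}) does not have. Our aim is to find the exact amount of dependence that the estimator tolerates in the general model, and to show that beyond this amount no estimator keeps the rate of the independent case.

For a kernel $K$ and a bandwidth $b_n$, the estimator is
$$
\hat f_n(x)=\frac1{|\Lambda_n|b_n}\sum_{i\in\Lambda_n}g_n\Big(\frac{x-Y_i}{b_n}\Big),\qquad
g_n(z)=\frac1{2\pi}\int e^{-itz}\frac{\phi_K(t)}{\phi_\theta(t/b_n)}\,dt,
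$$
where $\phi_K(t)=\int e^{itz}K(z)dz$ and $\phi_\theta(t)=\E e^{it\theta_0}$. For a locally Lipschitz function $K$, put
$$
\|K\|_*=\sum_{j\in\Z}\ \mathop{\rm ess\,sup}_{[j-1,j+1]}\,(|K|+|K'|).
$$
The basic assumptions are as follows.
\begin{itemize}
\item[\bf(A1)] The density $f$ is bounded.
\item[\bf(A2)] Either $\theta_0=0$, in which case $\beta=0$ and $B=1$; or $\theta_0$ has a density $f_\theta$, $\phi_\theta$ has no zero, and $t^\beta\phi_\theta(t)\to B$ as $t\to+\infty$ for some $\beta>0$ and some complex $B\ne0$.
\item[\bf(A3)] $K$ is real, continuous and integrable, $\int K=1$, and $\phi_K$ is supported in $[-1,1]$. If $\beta=0$, then $g_n=K$ and the support condition may be replaced by $\|K\|_*<\infty$.
\item[\bf(A4)] $b_n\to0$ and $|\Lambda_n|b_n\to\infty$.
\end{itemize}
The support condition implies $\|K\|_*<\infty$, because then $K=K\star\psi$ for a Schwartz function $\psi$. Assumptions (A1)--(A3) are in force throughout. The next two are used only where stated.
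\begin{itemize}
\item[\bf(B1)] The pairs $(Y_0,Y_i)$, $i\ne0$, have densities with a common upper bound.
\item[\bf(B2)] $\phi_\theta$ is $C^1$ and $|\phi_\theta'(t)|=O(|t|^{-\beta-1})$ as $|t|\to\infty$.
\end{itemize}
We use two dependence conditions, in which $R$ is a constant.
\begin{itemize}
\item[$(D_a)$] For some enumeration $j_1=0,j_2,j_3,\dots$ of $\Z^d$, $\delta_{j_n}\le Rn^{-a}$ for all $n\ge2$.
\item[$(T_a)$] $\sum_{|i|>m}\delta_i^2\le Rm^{-(2a-1)d}$ for all $m\ge1$.
\end{itemize}
For $a>1$, both hold if $\sup_{i\ne0}|i|^{ad}\delta_i<\infty$. Condition $(D_a)$ does not depend on where the influential innovations are located. It follows from $\sum_{i\ne0}\delta_i^{1/a}<\infty$. It also follows from $\sum_{i\ne0}|i|^{(a-1)d}\delta_i<\infty$, since $n$ coefficients larger than $t$ contribute at least a constant times $tn^a$ to this sum. We allow $\delta_0=\infty$, so no moment of $X_0$ is required.

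The key estimate is the following. For $a>1$, set
$$
\nu(a)=\frac{\max\{1,\,4-2a\}}{2a-1}.
$$

\begin{Prop}\label{prop}
Assume $(D_a)$ with $a>1$, and let $\eta>0$. There are $\kappa,b_0>0$, depending only on $a,R,\eta$ and a bound on $f$, such that for every finite $\Lambda\subset\Z^d$, every $x\in\R$ and every $b\le b_0$,
$$
\V\Big(\sum_{i\in\Lambda}K\Big(\frac{x-X_i}b\Big)\Big)\le\kappa\|K\|_*^2\,|\Lambda|\,b^{1-\nu(a)-\eta}.
$$
\end{Prop}

Let $f_Y$ be the density of $Y_0$; it is continuous if $\beta>0$. We say that $X$ {\em has property} (N) if, for all $(\Lambda_n,b_n)$ satisfying (A4) and all distinct continuity points $x_1,\dots,x_k$ of $f_Y$, the vector
$$
\big(|\Lambda_n|b_n^{2\beta+1}\big)^{1/2}\big(\hat f_n(x_j)-\E\hat f_n(x_j)\big)_{1\le j\le k}
$$
converges in law to a vector of independent centered normal variables with variances
$$
\sigma^2(x_j)=\frac{f_Y(x_j)}{2\pi|B|^2}\int|t|^{2\beta}|\phi_K(t)|^2dt .
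$$

\begin{Th}\label{th1}
Let $\beta>0$ and
$$
a_*(\beta)=\max\Big\{\frac12+\frac1{4\beta},\ \frac{2+\beta}{1+2\beta},\ 1\Big\}.
$$
\begin{itemize}
\item[(i)] If $(D_a)$ holds for some $a>a_*(\beta)$, then $X$ has property {\rm(N)}.
\item[(ii)] There is a field {\rm(\ref{field})} with standard normal marginal and $\delta_i=O(|i|^{-a_*(\beta)d})$ which does not have property {\rm(N)}. If $\beta\ge1/4$, it can be chosen so that {\rm(B1)} holds.
\end{itemize}
\end{Th}

Thus bounded pair densities do not lower the critical exponent when $\beta\ge1/4$. They do when $\beta<1/4$.

\begin{Th}\label{th2}
Let $0\le\beta<1/4$ and assume {\rm(B2)}.
\begin{itemize}
\item[(i)] If {\rm(B1)} holds and $(T_a)$ holds for some $a>2-2\beta$, then $X$ has property {\rm(N)}.
\item[(ii)] Let $a<2-2\beta$, or let $a=2$ and $\beta=0$. There is a field {\rm(\ref{field})} with standard normal marginal and $\delta_i=O(|i|^{-ad})$ for which {\rm(B1)} holds and property {\rm(N)} fails.
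\end{itemize}
\end{Th}

\noindent\textbf{Remark 1.} For $\delta_i\asymp|i|^{-ad}$, condition (\ref{old}) means $a>7/2$. Under (B1) and (B2), the two theorems show that the critical value is
$$
2-2\beta\ \ \text{if }0\le\beta\le\tfrac14,\qquad \frac{2+\beta}{1+2\beta}\ \ \text{if }\tfrac14\le\beta\le1,\qquad 1\ \ \text{if }\beta\ge1 .
$$
For $\beta\ge1/4$, the power $5d/2$ in (\ref{old}) can be replaced by any number larger than $d(1-\beta)_+/(1+2\beta)$, and by no number smaller than it. For exponential or Laplace errors, any positive power suffices and (B1) is not needed.

The boundary condition on $\Lambda_n$ in \cite{EE} is also removed. On the other hand, \cite{EE} does not require $f$ to be bounded, does not explicitly assume independent errors, and imposes (A2) on $|\phi_\theta|$ only. Some condition on the phase is necessary, because adding a constant to $\theta$ shifts $f_Y$ and leaves $\hat f_n$ unchanged.

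\medskip
We next show that the obstruction is not specific to the kernel estimator. For $\alpha>0$ and $a>1$, let $\mathcal C$ be the class of fields (\ref{field}) such that $\delta_i\le R|i|^{-ad}$ for $i\ne0$ and the H\"older norm of order $\alpha$ of $f$, which includes $\|f\|_\infty$, is at most $R$. Let $\Lambda_n=\{1,\dots,n\}^d$ and $N=n^d$, and let
$$
\mathcal R_N=\inf_T\ \sup_{\mathcal C}\ \E\big(T-f(0)\big)^2,
$$
where $T$ ranges over all measurable functions of $(Y_i)_{i\in\Lambda_n}$.

\begin{Th}\label{th3}
Let $\beta\ge0$, assume {\rm(B2)}, and let $R$ be large enough. Put
$$
\tau=\frac{2\alpha}{2\alpha+1+\max\{2\beta,\nu(a)\}}.
$$
For every $\eta>0$ there are $c,\kappa>0$ such that $cN^{-\tau}\le\mathcal R_N\le\kappa N^{-\tau+\eta}$ for all large $N$. If $\nu(a)<2\beta$, this also holds with $\eta=0$. The upper bounds are achieved by $\hat f_n(0)$ with a suitable kernel and bandwidth.
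\end{Th}

\noindent\textbf{Remark 2.} Dependence therefore costs as much as a measurement error of order $\nu(a)/2$, and only the larger of the two costs is paid. For $a>1$ and $\beta>0$, the inequality $\nu(a)<2\beta$ is equivalent to $a>a_*(\beta)$. The two branches of $\nu$ come from two mechanisms. For $a\ge3/2$, the worst case is a rare innovation that sends a positive proportion of a block of sites into the window $[x-b,x+b]$. For $a\le3/2$, it is an innovation that acts on a much larger block but moves only values already within distance $O(b)$ of $x$.

\medskip
\noindent\textbf{Remark 3.} We do not settle the boundary case $a=2-2\beta$ of Theorem \ref{th2} for $0<\beta<1/4$, the best power in (\ref{old}) under (B1) for $\beta<1/4$ and irregular coefficients, or the factor $N^\eta$ in Theorem \ref{th3}.

\section{Proofs}

The letters $\kappa$ and $c$ denote positive constants that may change from line to line. We often write $b$, $\Lambda$ and $N$ for $b_n$, $\Lambda_n$ and $|\Lambda_n|$.

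We start with two general inequalities, proved in the appendix. Let $(\xi_s)_{s\in S}$ be a finite family of independent random elements, let $G$ be a finite nonempty set, and let $A_i\subset S$ for $i\in G$. The {\em star} of $s$ is $G_s=\{i\in G:s\in A_i\}$.

\begin{lemma}\label{var}
Let $Z_i$ be a square integrable function of $(\xi_s)_{s\in A_i}$, and suppose that $|G_s|\le M$ for all $s$, where $M\ge1$. Let $W_i\ge1$ be arbitrary random variables such that almost surely
\begin{equation}\label{cover}
\sum_{i\in G_s}\frac{\ind_{\{Z_i\ne0\}}}{W_i}\le1\qquad\text{for all }s\in S.
\end{equation}
Then $\V(\sum_iZ_i)\le\kappa\log(eM)\sum_i\E(Z_i^2W_i)$, where $\kappa$ is universal.
\end{lemma}

\begin{lemma}\label{pack}
Let $E_i\in\sigma(\xi_s;s\in A_i)$, let $\mu=\sum_i\P(E_i)$, and let $t,u\ge1$. With probability at least $1-e^{-u}$, the following holds. Every $J\subset G$ such that $E_i$ occurs for all $i\in J$ and $\max_s|J\cap G_s|\le t$ satisfies
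$$
|J|\le e^2\mu+1+7tu\log(e|G|).
$$
\end{lemma}

With deterministic weights and no indicator in (\ref{cover}), Lemma \ref{var} holds without the logarithm; this is the variance drop lemma in the form given by Madiman and Barron \cite{MB}. Here the weights may depend on the whole sample. Lemma \ref{pack} is related to the disjointness lemma of Erd\H os and Tetali \cite{ET}, which concerns $t=1$, and to the bound of Gavinsky et al. \cite{GLSS}, where $|G_s|\le t$ deterministically. It is closest to Theorem 3 in Warnke \cite{Warnke}, which would give $t\max_i|A_i|$ in place of $t\log(e|G|)$. We need a bound free of $\max_i|A_i|$.

\subsection{Proof of Proposition \ref{prop}}

We prove an approximation result that also serves for Theorem \ref{th2}. Let $\gamma=a-1/2>1/2$, fix $\eta>0$, and put
$$
L=b^{-\eta},\qquad 1\le M_0\le1/b,\qquad M_k=M_0L^k .
$$
We always take $b$ small enough. We partition $\Z^d$ into {\em cells}, write $Q_i$ for the cell of $i$, and attach to each cell $Q$ an increasing sequence of finite sets $A_k(Q)$, $k\ge0$, in one of two ways.
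\begin{itemize}
\item {\em Scheme I, under $(D_a)$.} Here $M_0=1$, the cells are singletons, and $A_k(\{i\})=\{i-j_n:n\le M_k\}$.
\item {\em Scheme II, under $(T_a)$.} The cells form a grid of cubes of side $\lfloor M_0^{1/d}\rfloor$, and $A_k(Q)$ is the set of sites within distance $M_k^{1/d}$ of $Q$.
\end{itemize}
Let $G_{s,k}=\{i:s\in A_k(Q_i)\}$. In both schemes there is a constant $C_0\ge1$ such that each $G_{s,0}$ meets at most $C_0$ cells, and
$$
|Q|\le M_0,\quad |A_k(Q)|\le C_0M_k,\quad |G_{s,k}|\le C_0M_k,\quad
\sum_{s\notin A_k(Q_i)}\delta_{i-s}^2\le C_0M_k^{-2\gamma}.
$$

Give each cell $Q$ its own independent copy $\varepsilon^Q$ of the field $\varepsilon$. For $i\in Q$, define $X_i^k$ by (\ref{field}), using $\varepsilon$ on $A_k(Q)$ and $\varepsilon^Q$ elsewhere. Couplings of this type are standard, see for example \cite{BHS}. The vector $(X_i^k)_{i\in Q}$ has the law of $(X_i)_{i\in Q}$. The Efron--Stein inequality, applied conditionally on $(\varepsilon_s)_{s\in A_k(Q)}$, gives
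\begin{equation}\label{approx}
\|X_i-X_i^k\|_2^2\le C_0M_k^{-2\gamma}.
\end{equation}
If $X_0\notin\mathbb L^2$, apply it to the truncations $(-T)\vee X_i\wedge T$ and let $T\to\infty$.

Fix $x$ and let $I=[x-b,x+b]$. Call a site $i$ {\em $k$-active} if $X_i^k\in I$. Let $N_{i,k}$ be the number of $k$-active sites in $Q_i$, and put
$$
U_{i,k}=N_{i,k}+\max_{0\le l\le k}M_l\big(1\wedge|X_i^l-x|\big).
$$
The next lemma shows that many sites of a given set can be active together only if they share cells or if some of their coarser approximations are far from $x$. Its proof is an induction on overlaps, in the spirit of the inductive method described in \cite{Warnke}.

\begin{lemma}\label{crowd}
Fix $k\ge0$ and $D>0$. For all small $b$ and every deterministic $G\subset\Z^d$ with $|G|\le C_0M_{k+1}$,
$$
\P\Big(\sum_{i\in G}\frac{\ind_{\{i\ \text{\rm is $k$-active}\}}}{U_{i,k}}>L^2\Big)\le b^D .
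$$
\end{lemma}

\noindent{\em Proof.} Let $t\ge1$ and $E_{i,l}=\{M_l(1\wedge|X_i^l-x|)\le t\}$. By (A1), $\P(E_{i,l})\le\kappa t/M_l$. Call a set $J$ of sites {\em $l$-admissible} if it has at most $t$ sites in each cell and $E_{i,j}$ occurs for all $i\in J$ and all $j\le l$.

We claim that for every $l$ and $D$ there is $\kappa$, independent of $t$ and $b$, such that whenever $|G|\le C_0M_{l+1}$, with probability at least $1-b^D$,
\begin{equation}\label{claim}
|J|\le\kappa tL\log^{2l+2}(1/b)\qquad\text{for all $l$-admissible }J\subset G.
\end{equation}
We apply Lemma \ref{pack} to the events $E_{i,l}$, $i\in G$, for which $\mu\le\kappa tL$. The independent elements are the relevant $\varepsilon_s$ and $\varepsilon^Q$. Let $J\subset G$ be $l$-admissible. The star of $\varepsilon^Q$ contains at most $t$ sites of $J$. If $l=0$, the star of $\varepsilon_s$ contains at most $C_0t$ of them.

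If $l\ge1$, then $J\cap G_{s,l}$ is an $(l-1)$-admissible subset of the deterministic set $G_{s,l}$, and $|G_{s,l}|\le C_0M_l$. There are at most $C_0^2M_lM_{l+1}$ relevant sites $s$, and this is bounded by a power of $1/b$. By the induction hypothesis with a larger $D$, outside an event of probability $b^{D+1}$ we have $\max_s|J\cap G_{s,l}|\le\kappa tL\log^{2l}(1/b)$ for all such $J$. In both cases, Lemma \ref{pack} with the resulting bound on overlaps and $u=(D+1)\log(1/b)$ yields (\ref{claim}).

Now the set $J_t$ of $k$-active sites $i\in G$ with $U_{i,k}\le t$ is $k$-admissible. Apply (\ref{claim}), with a larger $D$, to $t=1,2,4,\dots$, up to the first power of two exceeding $|G|$. Since $U_{i,k}\ge1$ at active sites, outside an event of probability $b^D$ the sum in the lemma is at most
$$
1+\sum_t2|J_t|/t\le\kappa L\log^{2k+3}(1/b)\le L^2 .\qquad\square
$$

Put $w(M)=\min\{b,\,b^{-2}M^{-2\gamma}\}$ and $\pi(I)=\sup_{i\ne0}\P(X_0\in I,X_i\in I)$.

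\begin{lemma}\label{main}
Let $h$ vanish outside $I$, be bounded by $1$ in absolute value, and have Lipschitz constant at most $1/b$. For all small $b$, uniformly in $x$, $h$ and the finite set $\Lambda$,
$$
\V\Big(\sum_{i\in\Lambda}\big(h(X_i)-h(X_i^0)\big)\Big)\le\kappa L^4\,\Theta\,|\Lambda|,
$$
where
$$
\Theta=w(M_0)+b^{2-\frac3{2\gamma}}+(M_0-1)\pi(I)+\ind_{\{\gamma>1\}}\min\big\{b^{1-\frac1{2\gamma}},\ b^{\frac12}M_0^{1-\gamma}\big\}.
$$
\end{lemma}

\noindent{\em Proof.} Let $\Delta_{i,k}=h(X_i^{k+1})-h(X_i^k)$ and $\Sigma_k=\sum_{i\in\Lambda}\Delta_{i,k}$. The sum in the lemma equals $\sum_{k\ge0}\Sigma_k$ in $\mathbb L^2$. We have $|\Delta_{i,k}|\le2$. By (A1) and (\ref{approx}), $\E\Delta_{i,k}^2\le\kappa w_k$, where $w_k=w(M_k)$. The variable $\Delta_{i,k}$ is a function of $\varepsilon^{Q_i}$ and $(\varepsilon_s)_{s\in A_{k+1}(Q_i)}$. The corresponding stars have at most $C_0M_{k+1}$ elements, and each site lies in at most $C_0M_{k+1}+1$ stars.

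{\em Large scales.} Lemma \ref{var} with $W_i=C_0M_{k+1}$ gives
$$
\V(\Sigma_k)\le\kappa|\Lambda|\,b^{-2}M_k^{-2\gamma}M_{k+1}\log(eM_{k+1})\le\kappa|\Lambda|\,b^{-2}L^{2-k(\gamma-1/2)}.
$$
Hence there is $k_*$, depending only on $\gamma$ and $\eta$, such that $\sum_{k\ge k_*}\V(\Sigma_k)^{1/2}\le\kappa b|\Lambda|^{1/2}$. Since $\Theta\ge b^2$, it remains to treat a fixed $k<k_*$.

{\em Choice of the weights.} Let $U_i=\sum_{j\in\{k,k+1\}}U_{i,j}\ind_{\{i\text{ is $j$-active}\}}$. Call a star {\em bad} if the event in Lemma \ref{crowd} occurs for it at level $k$ or $k+1$. Set
$$
W_i=1+2L^2U_i+C_0M_{k+1}\ind_{\{i\text{ lies in a bad star}\}} .
$$
Condition (\ref{cover}) holds for a bad star because of the last term. It holds for every other star because $\Delta_{i,k}\ne0$ forces $i$ to be $k$-active or $(k+1)$-active. Taking $D$ large in Lemma \ref{crowd}, the last term contributes at most $b^2$ to $\E(\Delta_{i,k}^2W_i)$.

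{\em Cost of the weights.} Let $j\in\{k,k+1\}$. Equality in law on each cell gives
$$
\E\big((N_{i,j}-1)\ind_{\{i\text{ is $j$-active}\}}\big)\le(M_0-1)\pi(I).
$$
If $i$ is $j$-active and $l\le j$, then
$$
M_l(1\wedge|X_i^l-x|)\le LM_kb+M_l(1\wedge|X_i^l-X_i^j|).
$$
Also $\|X_i^l-X_i^j\|_2\le\kappa M_l^{-\gamma}$ by (\ref{approx}). The Cauchy--Schwarz inequality therefore gives
$$
\E(\Delta_{i,k}^2U_i)\le\kappa\Big(w_k+(M_0-1)\pi(I)+LM_kb\,w_k+\sum_{l\le k+1}\min\big\{M_lw_k,\ M_l^{1-\gamma}\sqrt{w_k}\big\}\Big).
$$
We have $w_k\le w(M_0)$. For every $M>0$, comparing $M$ with $b^{-3/(2\gamma)}$ shows that
$$
Mb\,w(M)=\min\{Mb^2,\ M^{1-2\gamma}/b\}\le b^{2-\frac3{2\gamma}} .
$$
If $\gamma\le1$, the same comparison gives
$$
M_l^{1-\gamma}\sqrt{w_k}\le L\min\{b^{1/2}M_k^{1-\gamma},\ M_k^{1-2\gamma}/b\}\le Lb^{2-\frac3{2\gamma}} .
$$
If $\gamma>1$, the $l$th term is at most $\min\{M_lb,\,b^{1/2}M_l^{1-\gamma}\}$. This is at most $b^{1/2}M_0^{1-\gamma}$. It is also at most $b^{1-1/(2\gamma)}$, by comparing $M_l$ with $b^{-1/(2\gamma)}$.

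Thus $\E(\Delta_{i,k}^2W_i)\le\kappa L^3\Theta$. Since $\log(eC_0M_{k+1})\le L$ for small $b$, Lemma \ref{var} completes the proof. $\square$

\medskip
To prove Proposition \ref{prop}, use Scheme I. The $X_i^0$ are independent, so $\V(\sum_{i\in\Lambda}h(X_i^0))\le\kappa b|\Lambda|$. Moreover $\Theta\le3b^{1-\nu(a)}$, because $\nu(a)=\max\{1,3-2\gamma\}/(2\gamma)$. This gives the bound for $h$, with $4\eta$ in place of $\eta$. Finally, write
\begin{equation}\label{unity}
K(z)=\sum_{j\in\Z}K(z)(1-|z-j|)_+ .
\end{equation}
This represents $K((x-\cdot)/b)$ as $\sum_jc_jh_j$, where $\sum_j|c_j|\le\|K\|_*$ and $h_j$ is as in Lemma \ref{main} with center $x-jb$. Minkowski's inequality concludes the proof. $\square$

\subsection{Proof of Theorem \ref{th1}(i)}\label{secclt}

We separate the noise from the latent field by conditioning, as Comte, Dedecker and Taupin \cite{CDT} do for the integrated risk. Fix real numbers $\lambda_1,\dots,\lambda_k$ and put
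$$
\Psi(y)=\sum_j\lambda_jb^\beta g_n\Big(\frac{x_j-y}b\Big),\quad
H(y)=\sum_j\lambda_jK\Big(\frac{x_j-y}b\Big),\quad v=\sum_j\lambda_j^2\sigma^2(x_j).
$$
Fubini's theorem gives $\E(\Psi(Y_i)|\varepsilon)=b^\beta H(X_i)$. By the Cram\'er--Wold device, we must show that $S'_n+S''_n$ converges in law to $\mathcal N(0,v)$, where
$$
S_n'=\frac1{\sqrt{Nb}}\sum_{i\in\Lambda}\big(\Psi(Y_i)-b^\beta H(X_i)\big),\qquad
S_n''=\frac{b^\beta}{\sqrt{Nb}}\sum_{i\in\Lambda}\big(H(X_i)-\E H(X_i)\big).
$$
Since $a>a_*(\beta)$, we have $a>1$ and $\nu(a)<2\beta$. Proposition \ref{prop} yields
\begin{equation}\label{latent}
\V\Big(\sum_{i\in\Lambda}H(X_i)\Big)=o(Nb^{1-2\beta}),
\end{equation}
so $S_n''\to0$ in $\mathbb L^2$. The rest of the proof uses no condition on the $\delta_i$.

By (A2), $|\phi_\theta(t)|\asymp(1+|t|)^{-\beta}$. Dominated convergence and Plancherel's theorem show that the functions $b^\beta g_n$ are uniformly bounded and converge in $L^2(\R)$ to a function $g$ with
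$$
\|g\|_2^2=\frac1{2\pi|B|^2}\int|t|^{2\beta}|\phi_K(t)|^2dt.
$$
As the $x_j$ are distinct, the measure $b^{-1}\Psi^2(y)dy$ converges weakly to the measure with mass $\lambda_j^2\|g\|_2^2$ at each $x_j$. Translation is continuous in $L^1(\R)$, so
$$
q_n(z):=\frac1b\int\Psi^2(y)f_\theta(y-z)\,dy\ \longrightarrow\ q(z):=\|g\|_2^2\sum_j\lambda_j^2f_\theta(x_j-z)
$$
in $L^1(\R)$. By (A1), $\E|q_n(X_0)-q(X_0)|\to0$. Also $\E q(X_0)=v$.

The variable $q(X_0)$ can be approximated in $\mathbb L^1$ by a bounded function of finitely many innovations. The average over $\Lambda$ of the translates of such a function has variance $O(1/N)$, whatever the shape of $\Lambda$. Hence $N^{-1}\sum_{i\in\Lambda}q_n(X_i)\to v$ in $\mathbb L^1$. Since $\E H^2(X_0)\le\kappa b$ and $\beta>0$,
$$
\V(S_n'|\varepsilon)=\frac1N\sum_{i\in\Lambda}\big(q_n(X_i)-b^{2\beta-1}H^2(X_i)\big)\longrightarrow v\qquad\text{in }\mathbb L^1.
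$$
Given $\varepsilon$, the summands of $S_n'$ are independent, centered and bounded by $\kappa(Nb)^{-1/2}\to0$. By Lindeberg's theorem, $\E(e^{itS_n'}|\varepsilon)\to e^{-vt^2/2}$ in probability. Taking expectations concludes the proof. $\square$

\subsection{Proof of Theorem \ref{th2}(i)}

The following lemma is proved in the appendix.

\begin{lemma}\label{pair}
If $0\le\beta<1/4$ and {\rm(B1)} and {\rm(B2)} hold, then $\pi(I)\le\kappa b^{2-2\beta}$ for all $x$ and all $b\le1$.
\end{lemma}

Use Scheme II with $M_0=b^{-1+\epsilon}$. Here $\gamma>3/2-2\beta>1$. For $\epsilon>0$ small enough, each term of $\Theta$ is $O(b^{1-2\beta+c})$ for some $c>0$:
\begin{itemize}
\item If $\beta>0$, use $w(M_0)\le b$. If $\beta=0$, use $w(M_0)\le b^{2\gamma(1-\epsilon)-2}$ and $2\gamma>3$.
\item $2-3/(2\gamma)>1-2\beta$, because $2\gamma(1+2\beta)>(3-4\beta)(1+2\beta)\ge3$.
\item $M_0\pi(I)\le\kappa b^{1-2\beta+\epsilon}$ by Lemma \ref{pair}.
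\item $b^{1/2}M_0^{1-\gamma}=b^{1/2+(\gamma-1)(1-\epsilon)}$, and $\gamma-1/2>1-2\beta$.
\end{itemize}
Taking $\eta$ small in Lemma \ref{main} and using (\ref{unity}), we obtain, uniformly over finite sets $\Gamma$,
\begin{equation}\label{rem}
\V\Big(\sum_{i\in\Gamma}\big(H(X_i)-H(X_i^0)\big)\Big)=o\big(|\Gamma|b^{1-2\beta}\big).
\end{equation}
The vectors $(X_i^0)_{i\in Q}$ form a $2$-dependent field on the grid of cells. So, for $h$ as in Lemma \ref{main},
$$
\V\Big(\sum_{i\in\Lambda}h(X_i^0)\Big)\le5^d\sum_Q\E\Big(\sum_{i\in\Lambda\cap Q}h(X_i)\Big)^2\le\kappa N\big(b+M_0\pi(I)\big).
$$
If $\beta>0$, this is $o(Nb^{1-2\beta})$. With (\ref{unity}) and (\ref{rem}) it gives (\ref{latent}), and the argument of Section \ref{secclt} finishes the proof.

Now let $\beta=0$. Put $n_Q=|\Lambda\cap Q|$ and
$$
S_Q=\sum_{i\in\Lambda\cap Q}H(X_i),\qquad S_Q^0=\sum_{i\in\Lambda\cap Q}H(X_i^0),\qquad T_Q=S_Q^0\ind_{\{|S_Q^0|\le2\|H\|_\infty\}} .
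$$
We have $\E|H(X_0)|\le\kappa b$ and $\E H^2(X_0)=b(v+o(1))$. By (B1), $\E|H(X_i)H(X_j)|\le\kappa b^2$ for $i\ne j$. Since $M_0b\to0$, it follows that $\V(S_Q)\le\kappa n_Qb$.

If $|y_i|\le\|H\|_\infty$ and $\sum_i|y_i|>2\|H\|_\infty$, then $(\sum_i|y_i|)^2\le2\sum_{i\ne j}|y_iy_j|$. Hence $\E(S_Q^0-T_Q)^2\le\kappa n_QM_0b^2$. Combining this with (\ref{rem}) and $2$-dependence gives
$$
\V(S_Q-T_Q)=o(n_Qb)\ \text{ uniformly in }Q,\qquad \V\Big(\sum_Q(S_Q-T_Q)\Big)=o(Nb).
$$
Write $Q\sim Q'$ if the two cells are at grid distance at most $2$. Since $\sum_{Q\sim Q'}\sqrt{n_Qn_{Q'}}\le5^dN$,
\begin{align*}
\V\Big(\sum_QT_Q\Big)&=\sum_{Q\sim Q'}{\rm Cov}(S_Q,S_{Q'})+o(Nb)\\
&=N\,\V(H(X_0))+O(NM_0b^2)+o(Nb)=Nb\,(v+o(1)).
\end{align*}
We use Theorem 2 of Heinrich \cite{Heinrich}. For fixed $m$, it states that the sums of an array of centered $m$-dependent fields, over index sets of growing size, converge in law to $\mathcal N(0,v)$ if their variances tend to $v$, the sums of the individual variances are bounded, and Lindeberg's condition holds. The variables $(T_Q-\E T_Q)/\sqrt{Nb}$ are bounded by $\kappa(Nb)^{-1/2}$, the sum of their variances is bounded, and at least $N/M_0\to\infty$ cells meet $\Lambda$. The theorem applies, and $(Nb)^{-1/2}\sum_Q(S_Q-\E S_Q)$ has the same limit. $\square$

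\subsection{Proof of Theorems \ref{th1}(ii) and \ref{th2}(ii)}\label{secex}

{\em Construction for $\beta<1$.} The kernel is continuous, has integral one and tends to zero at infinity. So there are $c_0>0$, $C_1\ge2$ and a random variable $V$, with a $C^\infty$ density $u$ compactly supported in $\R\setminus\{0\}$, such that
$$
K(-V)\ge2c_0\qquad\text{and}\qquad|K(-yV)|\le c_0\quad\text{for all }y\ge C_1 .
$$
Let $u_y$ be the density of $yV$. Let $\omega\ge1$ and $\rho\in[0,1]$, with $2\beta+\rho>0$, be parameters to be chosen. For a sequence $b_k\downarrow0$ in $(0,1)$, define $r_k,\pi_k,m_k,p_k$ by
$$
r_k=C_1b_k^\rho,\quad\pi_k=\frac{b_k}{r_k},\quad m_k=\big\lceil(\omega b_k^{-2\beta-\rho})^{1/d}\big\rceil,\quad(1-p_k)^{m_k^d}=1-\pi_k .
$$
Then $p_k\le\pi_k\le1/2$ and $\pi_k\le p_km_k^d\le2\pi_k$. Let $\mathcal Y$ be the set of all values $b_k$ and $r_k$. We let $b_k$ decrease so fast that $m_{k+1}\ge2m_k$, that $r_{k+1}<b_k$ if $\rho>0$, and that distinct elements of $\mathcal Y$ differ by a factor of at least $C_1$.

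The innovation $\varepsilon_i$ has independent components: a uniform variable $U_i$ on $[0,1]$, a copy $V_i$ of $V$, a variable $V_i'$, and Bernoulli variables $\zeta_{k,i}$ of parameter $p_k$, $k\ge1$. Put
$$
\chi_{k,i}=\max\big\{\zeta_{k,i-s}:s\in\{0,\dots,m_k-1\}^d\big\},
$$
so that $\P(\chi_{k,i}=1)=\pi_k$. Let $c_1>0$ be small. If $U_i>c_1r_1$, set $X_i=V_i'$. Otherwise set $X_i=R_iV_i$, where
\begin{equation}\label{Ri}
R_i=\min\big\{b_k\chi_{k,i}+r_k(1-\chi_{k,i})\ :\ k\ge1,\ U_i\le c_1r_k\big\}.
\end{equation}
The minimum is attained almost surely. Indeed, if $\rho>0$ it involves finitely many $k$, and if $\rho=0$ then $\sum_k\pi_k<\infty$.

{\em The marginal law.} For $y\in\mathcal Y$, we have $\P(U_i\le c_1r_1,R_i=y)\le c_1y$. So the event $\{U_i\le c_1r_1\}$ contributes at most $c_1\sum_{y\in\mathcal Y}u(\cdot/y)$ to the density of $X_i$. This sum is bounded and compactly supported, with bounds depending only on $u$ and $C_1$. Choose $c_1$, independently of $\omega$, so that $c_1C_1<1$ and this contribution is below the standard normal density. The law of $V_i'$ can then be chosen to make $X_i$ standard normal.

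{\em The coefficients.} Let $i\ne0$. Resampling $\zeta_{k,0}$ affects the $k$th term in (\ref{Ri}) only if $m_k>|i|$ and $U_i\le c_1r_k$, and changes it by at most $r_k$. Therefore
$$
\delta_i\le\kappa\sum_{k:\,m_k>|i|}(p_kr_k^3)^{1/2}\le\kappa\sum_{k:\,m_k>|i|}m_k^{-a_\rho d}\le\kappa|i|^{-a_\rho d},\qquad
a_\rho=\frac12+\frac{1+2\rho}{2(2\beta+\rho)},
$$
where $\kappa$ depends on $\omega$. We choose $\rho$ as follows.
\begin{itemize}
\item For Theorem \ref{th1} with $\beta<1/4$, take $\rho=0$. Then $a_\rho=\frac12+\frac1{4\beta}$.
\item For Theorem \ref{th1} with $1/4\le\beta<1$, and for Theorem \ref{th2} with $\beta=0$, take $\rho=1$. Then $a_\rho=\frac{2+\beta}{1+2\beta}$.
\item For Theorem \ref{th2} with $\beta>0$, take $\rho$ slightly larger than $1-2\beta$. Then $a_\rho$ is arbitrarily close to $2-2\beta$.
\end{itemize}
In each case $a_\rho>1$, so $\sum_i\delta_i<\infty$.

{\em Condition {\rm(B1)} in the last two cases.} Let $v_k$ be the density of $b_kV+\theta_0$. The function $\sum_kb_kv_k$ is bounded, because $\sum_kb_ku_{b_k}$ is. Given all the $\zeta_{k,s}$, the $Y_i$ are independent, with densities at most $\kappa+\kappa\sum_kr_k\chi_{k,i}v_k$. Now $\E\chi_{k,0}\chi_{l,i}$ equals $\pi_k\pi_l$ if $k\ne l$ and is at most $\pi_k$ if $k=l$. So the density of $(Y_0,Y_i)$ at $(y,y')$ is at most
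$$
\kappa+\kappa\sum_kr_kb_k\,v_k(y)v_k(y').
$$
If $\rho=1$, the sum is at most $C_1\|\sum_kb_kv_k\|_\infty^2$. If $\rho>1-2\beta$, we use
$$
\|v_k\|_\infty\le\int|\phi_\theta(t)\phi_u(b_kt)|\,dt\le\kappa b_k^{\beta-1},
$$
and the sum is at most $\kappa\sum_kb_k^{\rho-1+2\beta}<\infty$.

{\em Failure of property {\rm(N)}.} Fix $k$, and let
$$
D_k=\E\big(K(-X_0/b_k)\,|\,\chi_{k,0}=1\big)-\E\big(K(-X_0/b_k)\,|\,\chi_{k,0}=0\big).
$$
Let $O_k$ be the event that $U_0\le c_1r_k$ and that all terms in (\ref{Ri}) for $i=0$ with index other than $k$ exceed $b_k$. It is independent of $\chi_{k,0}$, and
$$
\P(O_k)\ge c_1r_k-c_1\sum_{y\in\mathcal Y,\,y<b_k}y\ge c_1(r_k-b_k)\ge c_1r_k/2 .
$$
On $O_k$, we have $R_0=b_k$ if $\chi_{k,0}=1$, and $R_0\ge C_1b_k$ otherwise. Outside $O_k$, the value of $X_0$ does not depend on $\chi_{k,0}$. Hence $D_k\ge c_0c_1r_k/2$.

Let $\Lambda$ be a cube, let $\hat f$ be the estimator on $\Lambda$ with bandwidth $b_k$, and put $S=Nb_k\hat f(0)$. If $s+\{0,\dots,m_k-1\}^d\subset\Lambda$, then
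$$
\E(S|\zeta_{k,s}=1)-\E(S|\zeta_{k,s}=0)=m_k^d(1-p_k)^{m_k^d-1}D_k\ge m_k^dD_k/2 .
$$
By orthogonality, $\V(S)\ge\sum_s\V(\E(S|\zeta_{k,s}))$. As the cube grows, we get
$$
\liminf\frac{\V(S)}N\ge\frac{p_k}8m_k^{2d}D_k^2\ge c_2b_kr_km_k^d\ge c_2\omega b_k^{1-2\beta},
$$
where $c_2>0$ does not depend on $\omega$ or $k$. So $Z=(Nb_k^{2\beta+1})^{1/2}(\hat f(0)-\E\hat f(0))$ satisfies $\liminf\V(Z)\ge c_2\omega$. The marginal is standard normal, so $\sigma^2(0)$ does not depend on $\omega$. Choose $\omega$ with $c_2\omega>\sigma^2(0)+1$.

For fixed $k$, the summands of $S$ are a bounded Lipschitz function of $Y_i$, so their physical dependence coefficients are summable. For such fields, Theorem 1 of El Machkouri, Voln\'y and Wu \cite{EVW} states that, if $\V(S)\to\infty$, the L\'evy distance between the law of $(S-\E S)/\sqrt N$ and $\mathcal N(0,\V(S)/N)$ tends to zero. We can therefore choose a cube $\Lambda_k$ such that $|\Lambda_k|b_k\ge k$, $\V(Z)\ge\sigma^2(0)+1$, and the law of $Z$ is within $1/k$ of $\mathcal N(0,\V(Z))$. The sequence $(\Lambda_k,b_k)$ satisfies (A4) and violates (N).

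{\em The case $\beta\ge1$.} Let the $\varepsilon_j$ be standard normal and $X_i=c\sum_s(1+|s|)^{-d}\varepsilon_{i-s}$, with $c$ such that $\V(X_0)=1$. Then $\delta_i=O(|i|^{-d})$. The correlations $\varrho_i=\E X_0X_i$ are positive and not summable. They are square summable by Young's inequality. Also $\sup_{i\ne0}\varrho_i<1$, so (B1) holds.

As $b\to0$, $c_b:=\E(X_0K((1-X_0)/b))\sim bf(1)$. Fix a small $b$, so that $c_b\ne0$. Conditioning on $\varepsilon$ and expanding in Hermite polynomials gives
$$
\V\Big(Nb\hat f(1)-c_b\sum_{i\in\Lambda}X_i\Big)\le\kappa_bN\Big(1+\sum_i\varrho_i^2\Big).
$$
On growing cubes, $N^{-1/2}\sum_{i\in\Lambda}X_i$ is Gaussian with variance tending to infinity. So for any $b_k\to0$ we can choose cubes $\Lambda_k$, with $|\Lambda_k|b_k\to\infty$, along which the normalized estimator at $x=1$ is not tight. $\square$

\subsection{Proof of Theorem \ref{th3}}

{\em Upper bound.} Take $K$ with $\phi_K$ smooth, even, supported in $[-1,1]$ and equal to $1$ near $0$. The bias is $O(b^\alpha)$ uniformly over $\mathcal C$. Conditioning on $\varepsilon$ and applying Proposition \ref{prop}, we get, uniformly over $\mathcal C$,
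$$
\V(\hat f_n(0))\le\frac{\|f\|_\infty\|g_n\|_2^2}{Nb}+\frac\kappa{Nb^{1+\nu(a)+\eta}}\le\frac\kappa{Nb^{1+\max\{2\beta,\nu(a)+\eta\}}} .
$$
It remains to take $\eta$ small and to optimize in $b$.

{\em Lower bound.} We use Le Cam's two-point bound \cite[Theorem 2.2]{Tsy}. If two models in $\mathcal C$ have values of $f(0)$ at distance at least $cb^\alpha$, and the Kullback--Leibler divergence between their laws of the data is at most $\kappa$, then $\mathcal R_N\ge c'b^{2\alpha}$ with $c'=c'(c,\kappa)>0$. We construct two such pairs.

The first pair is of the type used by Fan \cite{FanR}. Let $b=N^{-1/(2\alpha+1+2\beta)}$ and let the $X_i$ be i.i.d., with density $f_0$ or $f_1=f_0+cb^\alpha\psi(\cdot/b)$. Here $f_0$ is the Cauchy density, and $\psi$ is a real Schwartz function with $\psi(0)\ne0$ and $\phi_\psi$ supported in $\{1\le|t|\le2\}$. For small $c$, both models are in $\mathcal C$. Under $f_0$, the density of $Y_0$ is at least a constant times $(1+y^2)^{-1}$. Put $\Phi(t)=b^{\alpha+1}\phi_\psi(bt)\phi_\theta(t)$. By Plancherel's theorem, (A2) and (B2), the $\chi^2$ divergence for one observation is at most
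$$
\kappa\int(|\Phi|^2+|\Phi'|^2)\le\kappa b^{2\alpha+1+2\beta}=\kappa/N .
$$
Hence $\mathcal R_N\ge cN^{-2\alpha/(2\alpha+1+2\beta)}$.

The second pair uses a single scale of the construction in Section \ref{secex}. Let $b=N^{-1/(2\alpha+1+\nu(a))}$. Take $\rho=0$ if $a\ge3/2$, and $\rho=1$ otherwise. Define
$$
r=2b^\rho,\quad\pi=b/r,\quad m=\big\lfloor b^{-\frac{1+2\rho}{(2a-1)d}}\big\rfloor,\quad(1-p)^{m^d}=1-\pi .
$$
In both cases $p\asymp\pi m^{-d}\asymp b^{1+\nu(a)}$, and $pm^d\le1$. Let $V$ now have a smooth density $u$ supported in $[-1,1]$, with $u(0)>0$. Let $\chi_i$ be the maximum of independent Bernoulli$(p)$ variables $\zeta_{i-s}$ over $s\in\{0,\dots,m-1\}^d$. Set $X_i=(b\chi_i+r(1-\chi_i))V_i$ if $U_i\le c_1r$, and $X_i=V_i'$ otherwise. For small $c_1$, the law of $V_i'$ can be chosen so that $X_i$ has the standard normal density $f_0$.

The alternative model is the same, except that $p$ is replaced by $p'=p(1-b^\alpha)$. This changes $\pi$ into $\pi'$, with $\pi-\pi'\asymp\pi b^\alpha$ by the mean value theorem. The marginal density becomes
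$$
f_1=f_0-c_1r(\pi-\pi')(u_b-u_r).
$$
Since $r(\pi-\pi')\asymp b^{\alpha+1}$ and $2b\le r\le2$, the H\"older norm of $f_1$ is bounded and $|f_1(0)-f_0(0)|\ge cb^\alpha$. In both models $\delta_i=0$ for $|i|\ge m$, and for $0<|i|<m$,
$$
\delta_i^2\le\kappa pr^3\le\kappa b^{1+2\rho}m^{-d}\le\kappa m^{-2ad}.
$$
So both are in $\mathcal C$ when $R$ is large. The data involve at most $(n+m)^d$ of the $\zeta_s$, and all other variables have the same law in the two models. The divergence is therefore at most
$$
(n+m)^d\,\frac{(p-p')^2}{p(1-p)}\le\kappa(N+m^d)\,p\,b^{2\alpha}\le\kappa .
$$
Hence $\mathcal R_N\ge cN^{-2\alpha/(2\alpha+1+\nu(a))}$. $\square$

\section{Appendix}

In the first two proofs, $S=\{1,\dots,n\}$ and $\F_s=\sigma(\xi_1,\dots,\xi_s)$. Let $\varphi(y)=\min\{y^2,|y|\}$. Considering $y\le-1$, $|y|\le1$ and $y\ge1$ separately, one checks that
\begin{equation}\label{elem}
e^{y-\varphi(y)}\le1+y+\varphi(y),\qquad\varphi(y)\le e\,(y-1+e^{-y}).
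\end{equation}

\noindent{\em Proof of Lemma \ref{var}.} Let $T=\sum_i(Z_i-\E Z_i)$, and put
$$
d_s=\E(T|\F_s)-\E(T|\F_{s-1}),\qquad v_s=d_s^2+\E(d_s^2|\F_{s-1}),
$$
$$
T_i=\sum_{s\in A_i}d_s,\qquad V_i=\sum_{s\in A_i}v_s .
$$
If $s\notin A_i$, integrating first over $\xi_s$ gives $\E(Z_id_s)=0$. Therefore
\begin{equation}\label{dual}
\E T^2=\sum_i\E(Z_iT_i)\le\Big(\sum_i\E Z_i^2W_i\Big)^{1/2}\Big(\E\sum_i\frac{\ind_{\{Z_i\ne0\}}}{W_i}T_i^2\Big)^{1/2}.
\end{equation}
We claim that, for $\lambda\ge64$,
\begin{equation}\label{ratio}
\E\big(T_i^2\ind_{\{T_i^2>\lambda V_i\}}\big)\le\kappa e^{-\lambda/64}\,\E T_i^2 .
\end{equation}
We use the good-$\lambda$ method \cite{Burk} with an exponential supermartingale of the type in \cite{Delyon}. By (\ref{elem}), $e^{y-y^2}\le1+y+y^2$, so $\E(\exp(zd_s-z^2v_s)|\F_{s-1})\le1$ for all real $z$.

Let $T_i^*$ be the maximum absolute value of the partial sums of $T_i$. For $y>0$, let $\sigma$ be the first time at which a partial sum exceeds $y/4$ in absolute value. On the event $\{y<|T_i|\le2y,\ T_i^2>\lambda V_i\}$ we have $V_i<4y^2/\lambda\le y^2/16$, so all jumps are at most $y/4$. On this event, the increment of the martingale after time $\sigma$ thus exceeds $y/2$ in absolute value. Applying the supermartingale bound after $\sigma$, with $z=\pm\lambda/(16y)$, gives
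$$
\P\big(y<|T_i|\le2y,\ T_i^2>\lambda V_i\big)\le2e^{-\lambda/64}\,\P(T_i^*>y/4).
$$
Multiply by $4y^2$, sum over $y\in2^{\Z}$, and use Doob's inequality. This proves (\ref{ratio}).

By (\ref{cover}), $\sum_i\ind_{\{Z_i\ne0\}}V_i/W_i\le\sum_sv_s$ almost surely, and $\E\sum_sv_s=2\E T^2$. Moreover $\sum_i\E T_i^2=\sum_s|G_s|\E d_s^2\le M\E T^2$. Since $W_i\ge1$,
$$
\E\sum_i\frac{\ind_{\{Z_i\ne0\}}}{W_i}T_i^2\le\big(2\lambda+\kappa Me^{-\lambda/64}\big)\E T^2 .
$$
Take $\lambda=64\log(eM)$ and substitute in (\ref{dual}). $\square$

\bigskip
\noindent{\em Proof of Lemma \ref{pack}.} Put $\lambda=\log(e|G|)\ge1$. Let $O$ be the event that some set $J$ as in the lemma has $|J|>e^2\mu+1+7tu\lambda$. On $O$, let $J$ be the first such set in a fixed ordering. We may assume $\P(O)>0$, and we put $\Q=\P(\cdot|O)$.

Let $\varrho_s=\P(O|\F_s)/\P(O|\F_{s-1})$, with $0/0=1$. Then $\E(\varrho_s|\F_{s-1})=1$ and $d\Q/d\P=\prod_s\varrho_s$. Under $\Q$, the variables $\ell_s=\log\varrho_s$ are finite, and
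$$
\sum_s\ell_s=\log\frac1{\P(O)},\qquad\E_\Q(e^{-\ell_s}|\F_{s-1})\le1 .
$$
These two facts show that the $\ell_s$ are $\Q$-integrable. Put $L_i=\sum_{s\in A_i}\ell_s$. Integrating over the $\xi_s$, $s\notin A_i$, in decreasing order of $s$, we find
$$
\E_\Q\big(\ind_{E_i}e^{-L_i}\big)\le\E\Big(\ind_{E_i}\prod_{s\notin A_i}\varrho_s\Big)=\P(E_i).
$$
Consequently,
\begin{equation}\label{p1}
\sum_i\Q(E_i\cap\{L_i\le2\})\le e^2\mu .
\end{equation}

Let $k_s=\E_\Q(\ell_s|\F_{s-1})$. The second inequality in (\ref{elem}) gives $0\le\E_\Q(\varphi(\ell_s)|\F_{s-1})\le ek_s$. So the nonnegative variables $v_s=\varphi(\ell_s)+4k_s$ satisfy
\begin{equation}\label{p2}
\E_\Q\sum_sv_s\le7\log\frac1{\P(O)} .
\end{equation}
Since $\varphi(\lambda y)\le\lambda^2\varphi(y)$, the first inequality in (\ref{elem}) gives
$$
\E_\Q\big(e^{\lambda\ell_s-\lambda^2v_s}|\F_{s-1}\big)\le e^{-4\lambda^2k_s}(1+\lambda k_s+e\lambda^2k_s)\le1 .
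$$
With $V_i=\sum_{s\in A_i}v_s$, Markov's inequality then yields
\begin{equation}\label{p3}
\sum_i\Q(L_i>1+\lambda V_i)\le|G|e^{-\lambda}\le1 .
\end{equation}

Each $i\in J$ satisfies $L_i\le2$, or $L_i>1+\lambda V_i$, or $\lambda V_i>1$. Since $|J\cap G_s|\le t$ for all $s$, the number of $i\in J$ of the third kind is at most $\lambda\sum_{i\in J}V_i\le\lambda t\sum_sv_s$. By (\ref{p1}), (\ref{p2}) and (\ref{p3}),
$$
e^2\mu+1+7tu\lambda<\E_\Q|J|\le e^2\mu+1+7t\lambda\log\frac1{\P(O)} .
$$
Hence $\P(O)<e^{-u}$. $\square$

\bigskip
\noindent{\em Proof of Lemma \ref{pair}.} The case $\beta=0$ is immediate, so let $\beta>0$. Choose a Schwartz function $K_0\ge\ind_{[-1,1]}$ such that $\phi_{K_0}$ has compact support. Put
$$
\Phi(t)=\frac{\phi_{K_0}(t)}{\phi_\theta(t/b)},\qquad g(z)=\frac1{2\pi}\int e^{-itz}\Phi(t)\,dt .
$$
By (A2) and (B2), $|\Phi|\le\kappa b^{-\beta}$ and $|\Phi'(t)|\le\kappa b^{-\beta}|t|^{\beta-1}$ on the support of $\phi_{K_0}$. Take $1<p<1/(1-\beta)$, with conjugate exponent $p'$. The H\"older and Hausdorff--Young inequalities give
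$$
\|g\|_1\le2\|g\|_\infty+\kappa\|zg(z)\|_{p'}\le\kappa\big(\|\Phi\|_1+\|\Phi'\|_p\big)\le\kappa b^{-\beta}.
$$
For $i\ne0$, the independence of the errors and (B1) now yield
\begin{align*}
\P(X_0\in I,X_i\in I)&\le\E\,K_0\Big(\frac{x-X_0}b\Big)K_0\Big(\frac{x-X_i}b\Big)\\
&=\E\,g\Big(\frac{x-Y_0}b\Big)g\Big(\frac{x-Y_i}b\Big)\le\kappa b^2\|g\|_1^2\le\kappa b^{2-2\beta}.\qquad\square
\end{align*}

\end{document}
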